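# How Many Dirac Masses Does a Stable Approximator Need? Sparse Barycenters on Metric Spaces and Carnot Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized universal approximators of metric space-valued functions output mixtures of many Dirac masses. When the target is barycentric, the mixture can be collapsed to one point without losing accuracy or Lipschitz stability. We ask how many atoms must be kept when it is not. We bound this number in terms of the target's dimension and Lipschitz connectivity, and we compute it for the state spaces of rough path theory: a non-abelian free nilpotent group of dimension $n$, with its Carnot–Carathéodory metric, needs exactly $\lceil n/2\rceil+1$ atoms. Every Heisenberg group needs exactly three, and no Carnot group needs exactly two. We also identify a critical regime in which sparse models are universal but unstable, and we find the sharp rate at which their Lipschitz constants diverge.

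**Keywords:** Approximation Theory, Barycenters, Carnot Groups, Rough Paths, Wasserstein Spaces.

## 1 Introduction

A continuous function $f$ with values in a Polish metric space $\mathcal Y$ can be approximated using Euclidean building blocks, once the output is allowed to be random. Kratsios, Liu, Lassas, de Hoop and Dokmanić [1], building on [2], proved this for transformer-like models

$$\hat T(x)=\sum_{i=1}^N\,[P_{\Delta_N}\hat f(x)]_i\,\delta_{y_i}.\tag{1.1}$$

Here $x$ is a feature vector, $\hat f$ is a neural network, $P_{\Delta_N}$ is the projection onto the probability simplex, and the error is the Wasserstein distance $W_1(\hat T(x),\delta_{f(x)})$. The number of Dirac masses grows as the error decreases. If $\mathcal Y$ has a Lipschitz barycenter map, they can be merged into one, at the cost of a constant factor in the error and in the Lipschitz constant.

One of the motivating targets of [1] has no such map. Solutions of rough differential equations take values in the free nilpotent groups $G^N(\mathbb R^q)$, and even the first Heisenberg group $\mathbb H^1=G^2(\mathbb R^2)$ is not barycentric for its Carnot–Carathéodory metric. For this reason, the rough path application in [1] replaces the target's metric by a flat one.

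We keep the metric and derandomize only partially. A *$k$-point barycenter* is a Lipschitz map which sends each probability measure to a measure with at most $k$ atoms and fixes the Dirac masses. The *Dirac number* $\mathfrak D(\mathcal Y)$ is the least $k$ for which one exists. Our question is: *what is the Dirac number of a target space, and what happens with fewer atoms?*

**Result 1** (Theorem 3.1, informal statement). *If $\mathcal Y$ has Nagata dimension $n$ and is Lipschitz $(c-1)$-connected, then $\mathfrak D(\mathcal Y)\le\lceil (n+2)/(c+1)\rceil$.*

The closest earlier work is that of Lang and Schlichenmaier [3]; see also [4]. It contains the two extreme cases: their Whitney covers give $n+2$ atoms when $c=0$, and their extension theorem gives one atom when $c\ge n+1$. We interpolate between them by splitting simplices into joins, a device borrowed from the classical upper bound on Lusternik–Schnirelmann category [5]. Related constructions include random projections [6, 7], stochastic almost retractions [8], and Lipschitz clustering for the Hausdorff metric [9]. Measures with few atoms also define homotopy invariants [10, 11], but these are trivial on Carnot groups, which are contractible.

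Our main contribution begins with the matching lower bound. To our knowledge, only the impossibility of using one atom was known for these groups [12, 13].

**Result 2** (Theorem 3.3 and Section 4, informal statement). *For $N,q\ge2$ and $m\ge 1$,*

$$\mathfrak D\big(G^N(\mathbb R^q)\big)=\Big\lceil\tfrac12\dim G^N(\mathbb R^q)\Big\rceil+1,\qquad \mathfrak D(\mathbb H^m)=3 .$$

*Every non-abelian Carnot group has Dirac number at least $3$.*

The mechanism is a count of degrees of freedom. In a Lipschitz family of measures, each atom moves in at most $a$ directions, where $a$ is the largest dimension of a commuting horizontal subspace. The weights supply $k-1$ more. We show that $n$ of these $k(a+1)-1$ directions are needed for approximation, and that stability needs one more. This leaves a critical case.

**Result 3** (Theorems 3.4 and 3.5, informal statement). *Let the target be a Heisenberg or free nilpotent group as above, of dimension $n$ and Hausdorff dimension $Q$. Lipschitz models with $k$ atoms are*

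- *not universal, if $k(a+1)\le n$;*
- *universal but unstable, if $k(a+1)=n+1$: at error $\varepsilon$ and fixed sensitivity to input noise, the optimal worst-case Lipschitz constant has order $\varepsilon^{1-Q/n}$;*
- *universal with Lipschitz constant independent of $\varepsilon$, if $k(a+1)\ge n+2$.*

The lower bounds hold for every architecture. Their proof combines Pansu's theorem with a counting argument in the spirit of Gromov [12]. The critical construction packs cubes self-similarly, an idea which appears in work of Kaufman [14] and of Wenger and Young [13].

**Applications.** We compute the Dirac number of four classes of targets:

- closed smooth manifolds;
- Heisenberg groups;
- the state spaces of rough differential equations;
- snowflakes of Euclidean spaces and Carnot groups.

**Outline.** Section 2 fixes the terminology and Section 3 states the main results. Section 4 contains the applications. The main results are proved in Section 5.

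## 2 Definitions and Background

### 2.1 Wasserstein Spaces and Sparse Barycenters

Let $(\mathcal Y,d)$ be complete and separable, and let $\mathcal P_1(\mathcal Y)$ be its $1$-Wasserstein space. We use the formulas

$$W_1(\mu,\nu)=\sup_{\operatorname{Lip}h\le1}\int h\,d(\mu-\nu),\qquad W_1(\mu,\delta_y)=\int d(\cdot,y)\,d\mu .$$

Thus $\mathcal P_1(\mathcal Y)$ is a convex subset of a normed space, and it contains $\mathcal Y$ isometrically. We write $\mathcal P^k(\mathcal Y)$ for the closed set of measures with at most $k$ atoms, and call a map into this set *$k$-atomic*.

**Definition 2.1** (Dirac Number). A *$k$-point barycenter* is a Lipschitz map $\beta:\mathcal P_1(\mathcal Y)\to\mathcal P^k(\mathcal Y)$ with $\beta(\delta_y)=\delta_y$ for all $y$. The least such $k$, or $\infty$ if there is none, is denoted by $\mathfrak D(\mathcal Y)$.

### 2.2 Dimension and Connectivity

The space $\mathcal Y$ has *Nagata dimension* at most $n$ if there is a $\gamma>0$ with the following property. For every $r>0$, it has a cover by sets of diameter at most $\gamma r$ such that each set of diameter at most $r$ meets at most $n+1$ members.

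It is *Lipschitz $(c-1)$-connected* if there is a $\gamma'$ such that, for $1\le j\le c$, every $L$-Lipschitz map $S^{j-1}\to\mathcal Y$ has a $\gamma'L$-Lipschitz extension to the unit $j$-ball. The condition is void for $c=0$, and geodesic spaces satisfy it for $c=1$.

### 2.3 Carnot Groups and Their Snowflakes

A *Carnot group* $G$ is a connected, simply connected Lie group whose Lie algebra is graded as $V_1\oplus\dots\oplus V_N$ and generated by $V_1$. Exponential coordinates identify $G$ with $\mathbb R^n$, and Haar measure with Lebesgue measure. We equip $G$ with the metric $d=d_{CC}^\alpha$, where $d_{CC}$ is a Carnot–Carathéodory metric and $0<\alpha\le1$. Unless stated otherwise, $\alpha=1$. Smooth functions are $d$-Lipschitz on bounded sets.

The dilations $\tau_t$ are normalized by $d(\tau_tx,\tau_ty)=t\,d(x,y)$. A graded basis $X_1,\dots,X_n$ of left-invariant vector fields satisfies $\tau_tX_j=t^{\omega_j}X_j$. The Hausdorff dimension is $Q=\sum_j\omega_j$, and balls of radius $t$ have volume proportional to $t^Q$. The maps $x\mapsto p\,\tau_tx$ are called *similarities*.

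The *horizontal rank* $a$ is the largest dimension of a commuting subspace of $V_1$ if $\alpha=1$, and is $0$ if $\alpha<1$. We call $G$ *rational* if some graded basis has rational structure constants. Heisenberg groups and free nilpotent groups are rational. We use the following known facts.

- **(F1)** The Nagata dimension of $G$ is $n$ [15]. By its definition, it does not depend on $\alpha$.
- **(F2)** If $E\subseteq\mathbb R^p$ is measurable and $y:E\to(G,d_{CC})$ is Lipschitz, then at almost every $x\in E$ there is a linear map $\ell$ into a commuting subspace of $V_1$ with $d_{CC}\big(y(x)\exp\ell(x'-x),\,y(x')\big)=o(|x'-x|)$ for $x'\in E$ [16, 17].
- **(F3)** The Heisenberg group $\mathbb H^m$, of dimension $2m+1$, is Lipschitz $(m-1)$-connected [18, Theorem 1.1].
- **(F4)** If $G$ is rational, the exponentials of a rational graded basis generate a cocompact lattice $\Gamma$ [19, Chapter 5]. Since $\tau_{2^\alpha}$ sends each generator to a power of itself, $\tau_{2^\alpha}\Gamma\subseteq\Gamma$.

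### Notation and Terminology

The letter $C$ denotes constants which may change from line to line, but never depend on an error $\varepsilon$ or on a scale. We write $\operatorname{lip}F(x)=\limsup_{x'\to x}d(Fx',Fx)/d(x',x)$. On a geodesic space, the bound $\operatorname{lip}F\le L$ at every point implies that $F$ is $L$-Lipschitz [4, Lemma 2.1]. In particular, Lipschitz bounds glue over locally finite closed covers.

Let $K\subset\mathbb R^D$ be compact and $f:K\to\mathcal Y$. A map $T:\mathbb R^D\to\mathcal P_1(\mathcal Y)$ is an *$(\varepsilon,M)$-approximator* of $f$ if

$$W_1\big(T(x'),\delta_{f(x)}\big)\le\varepsilon+M|x'-x|\qquad(x\in K,\ x'\in\mathbb R^D).$$

Thus $\varepsilon$ bounds the uniform error, and $M$ bounds the amplification of input noise. An $L$-Lipschitz map with uniform error $\varepsilon$ is an $(\varepsilon,L)$-approximator.

## 3 Main Results

### 3.1 General Case: Finite Nagata Dimension

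**Theorem 3.1** (Existence of Sparse Barycenters). *Let $\mathcal Y$ be a complete separable metric space which is Lipschitz $(c-1)$-connected and has Nagata dimension at most $n$. Suppose $k(c+1)\ge n+2$. For every metric space $\mathcal Z\supseteq\mathcal Y$ there is a $C$-Lipschitz map $\Pi:\mathcal Z\to\mathcal P^k(\mathcal Y)$ such that every atom of $\Pi(z)$ lies within $C\operatorname{dist}(z,\mathcal Y)$ of $z$. In particular, taking $\mathcal Z=\mathcal P_1(\mathcal Y)$,*

$$\mathfrak D(\mathcal Y)\le\Big\lceil\frac{n+2}{c+1}\Big\rceil .$$

### 3.2 Exact Counts: Carnot Targets

**Setting 3.2** (Non-Euclidean Homogeneous Targets). $(G,d)$ is as in Section 2.3, with $n\ge 1$, and either $G$ is non-abelian or $\alpha<1$. Equivalently, $Q>n$.

**Theorem 3.3** (Necessary Number of Atoms). *Assume Setting 3.2. Then*

$$\mathfrak D(G,d)\ge\Big\lceil\frac{n+2}{a+1}\Big\rceil,$$

*with equality if $(G,d)$ is Lipschitz $(a-1)$-connected. Moreover, $\mathfrak D(G,d)\ge\lceil(n_H+2)/(a_H+1)\rceil$ for every graded quotient $H$ of $G$ which satisfies Setting 3.2 with the same $\alpha$.*

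### 3.3 Quantitative Approximation: Sparsity Versus Stability

With one degree of freedom fewer, approximate barycenters still exist. They satisfy the mixing inequality of [1, 2] up to an additive error.

**Theorem 3.4** (Critical Barycenters). *Assume Setting 3.2, with $G$ rational and Lipschitz $(c-1)$-connected, and let $k(c+1)\ge n+1$. For every $\varepsilon>0$ there is a map $\beta_\varepsilon:\mathcal P_1(G)\to\mathcal P^k(G)$ such that, for all $\mu$, all $y$ and all compact $K\subset G$,*

$$W_1(\beta_\varepsilon(\mu),\delta_y)\le\varepsilon+C\,W_1(\mu,\delta_y),\qquad \operatorname{Lip}\big(\beta_\varepsilon|_{\mathcal P_1(K)}\big)\le C\Big(1+\frac{\operatorname{diam}K}{\varepsilon}\Big)^{Q/n-1}.$$

A *sparsified transformer* is a map $\beta\circ\hat T$, where $\hat T$ has the form (1.1) with a ReLU network $\hat f$, and $\beta$ is one of the $k$-atomic maps from Theorems 3.1 and 3.4.

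**Theorem 3.5** (Trichotomy). *Assume Setting 3.2, with $G$ rational and Lipschitz $(a-1)$-connected. There are $\varepsilon_0>0$ and a Lipschitz map $f_\star$ from a compact subset of a Euclidean space to $G$ with the following properties. Below, $f:K\to G$ is any Lipschitz map on a compact set $K\subset\mathbb R^D$, the constant $M_f$ is independent of $\varepsilon$, and $0<\varepsilon\le\varepsilon_0$.*

1. *If $k(a+1)\le n$, no Lipschitz $k$-atomic map on the ambient Euclidean space approximates $f_\star$ with uniform error at most $\varepsilon_0$.*
2. *If $k(a+1)=n+1$, some sparsified transformer is an $(\varepsilon,M_f)$-approximator of $f$ with Lipschitz constant at most $M_f\,\varepsilon^{1-Q/n}$. Conversely, for $M\ge1$, every $k$-atomic $(\varepsilon,M)$-approximator $T$ of $f_\star$ satisfies*
$$\operatorname{Lip}T\ \ge\ C^{-1}M^{1-2Q/n}\,\varepsilon^{1-Q/n}.$$
3. *If $k(a+1)\ge n+2$, some sparsified transformer is an $(\varepsilon,M_f)$-approximator of $f$ with Lipschitz constant at most $M_f$.*

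**Remark 3.6.** The exponent in (2) is sharp when $M$ is held fixed. With no hypothesis on input noise, the choice $M=\max\{1,\operatorname{Lip}T\}$ still gives $\operatorname{Lip}T\ge C^{-1}\varepsilon^{-(Q-n)/(2Q)}$ for small $\varepsilon$. We do not claim that this second exponent is optimal.

## 4 Applications

### 4.1 Closed Smooth Manifolds

We begin with an elementary comparison. Let $\mathcal Y\subset\mathbb R^D$ be a closed connected submanifold of positive dimension. Let $\pi$ be a tubular retraction, and let $\chi$ be a $[0,1]$-valued smooth cutoff, compactly supported in the tube and equal to $1$ on $\mathcal Y$. If $\bar\mu$ is the Euclidean mean of $\mu$ and $y_0\in\mathcal Y$, then

$$\beta(\mu)=\chi(\bar\mu)\,\delta_{\pi(\bar\mu)}+(1-\chi(\bar\mu))\,\delta_{y_0}$$

is a $2$-point barycenter. Since $\mathcal Y$ is not contractible, $\mathfrak D(\mathcal Y)=2$. So the topology of a closed manifold costs only one extra atom, whereas the contractible targets below can cost arbitrarily many.

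### 4.2 Heisenberg Groups and a Gap

**Corollary 4.1.** *For every $m\ge1$, $\mathfrak D(\mathbb H^m)=3$. Every non-abelian Carnot group of dimension $n$ satisfies $3\le\mathfrak D(G)\le\lceil n/2\rceil+1$.*

*Proof.* Commuting horizontal subspaces of $\mathbb H^m$ are isotropic subspaces of $\mathbb R^{2m}$, so $a=m$. Theorem 3.3 and (F3) give $\mathfrak D(\mathbb H^m)=\lceil(2m+3)/(m+1)\rceil=3$.

For general $G$, choose a non-zero functional $\vartheta$ on $V_2$, and let $V_0\subsetneq V_1$ be the radical of the form $\vartheta([\cdot,\cdot])$. The quotient by the ideal $V_0\oplus\ker\vartheta\oplus V_3\oplus\cdots$ is a Heisenberg algebra, so Theorem 3.3 gives the lower bound. The upper bound is Theorem 3.1 with $c=1$. ∎

On $\mathbb H^m$, all three regimes of Theorem 3.5 occur. One atom is not universal, two atoms cost a Lipschitz constant of order $\varepsilon^{-1/(2m+1)}$, and three atoms are stable. We do not determine the Dirac number of every Carnot group.

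### 4.3 Rough Differential Equations

Let $G=G^N(\mathbb R^q)$ with $N,q\ge2$. Under the usual regularity assumptions, the flow of a rough differential equation on $G$ is continuous, and it is injective by time reversal [20, Chapters 10–11]. The next result therefore applies to every such flow.

**Corollary 4.2.** *With $n=\dim G$, one has $\mathfrak D(G)=\lceil n/2\rceil+1$. Let $K\subset G$ be compact with non-empty interior, and let $f:K\to G$ and a feature map $\varphi:K\to\mathbb R^D$ be continuous and injective. Then $\delta_f$ is a uniform limit of models $T\circ\varphi$, with $T:\mathbb R^D\to\mathcal P^k(G)$ Lipschitz, if and only if $2k\ge n+1$.*

The proof is in Section 5.6.

### 4.4 Snowflakes

For $\alpha<1$ we have $a=0$, and the connectivity hypothesis is void. Hence $\mathfrak D(G,d_{CC}^\alpha)=n+2$ for every Carnot group, including $\mathbb R^n$. For snowflaked $\mathbb R^n$, using $n+1$ atoms costs a Lipschitz constant of order $\varepsilon^{1-1/\alpha}$.

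## 5 Proof of Main Results

Section 5.1 contains one lemma for the constructions and two for the lower bounds. The theorems are then proved in order.

### 5.1 Technical Lemmata

For a set $V$, let $\Delta(V)$ be the set of finitely supported probability vectors on $V$, with the $\ell^1$ norm and vertices $[v]$. Let $\mathcal J$ be the subcomplex of $\Delta(\mathcal Y\times\{1,\dots,k\})$ whose simplices have at most $c+1$ vertices of each *colour* $1,\dots,k$.

**Lemma 5.1** (One Moving Atom per Colour). *Let $\mathcal Y$ be Lipschitz $(c-1)$-connected. There is a map $\Psi:\mathcal J\to\mathcal P^k(\mathcal Y)$ with the following property. If $\xi,\xi'\in\mathcal J$ are supported in $A\times\{1,\dots,k\}$, then the atoms of $\Psi(\xi)$ lie within $C\operatorname{diam}A$ of $A$, and*

$$W_1(\Psi(\xi),\Psi(\xi'))\le C\operatorname{diam}(A)\,\|\xi-\xi'\|_1 .$$

*If $\mathcal Y=G$, then $\Psi$ can be chosen to commute with all similarities.*

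*Proof.* We construct a map $g$ from the $c$-skeleton of $\Delta(\mathcal Y)$ to $\mathcal Y$, with $g([y])=y$, such that

$$d(g(w),g(w'))\le C\operatorname{diam}(A)\,\|w-w'\|_1\quad\text{whenever $w,w'$ are supported in }A.\tag{5.1}$$

Suppose (5.1) holds on the $(j-1)$-skeleton, where $1\le j\le c$. Lipschitz connectivity extends $g$ over each $j$-simplex so that (5.1) holds for pairs in a common simplex. If $w,w'$ have disjoint supports, then $\|w-w'\|_1=2$, and (5.1) follows by passing through vertices. Otherwise, let $w''$ be the normalized coordinatewise minimum of $w$ and $w'$. It shares a simplex with each of them and is within $\|w-w'\|_1$ of each. This proves (5.1) on the $j$-skeleton.

Write the colour-$i$ part of $\xi$ as $t_iw_i$, where $w_i$ is a probability vector, and set $\Psi(\xi)=\sum_it_i\delta_{g(w_i)}$. By (5.1), its atoms are located as claimed, and

$$W_1(\Psi(\xi),\Psi(\xi'))\le C\operatorname{diam}(A)\sum_i\big(|t_i-t_i'|+t_i'\|w_i-w_i'\|_1\big).$$

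Each summand is at most $3\|t_iw_i-t_i'w_i'\|_1$, which gives the estimate.

Finally, a similarity of $G$ which preserves a finite set of at least two points has ratio one. It is then a translation of finite order, hence trivial. We may therefore choose $g$ on one simplex in each orbit and transport it to the others. ∎

**Lemma 5.2** (Degrees of Freedom). *Let $U\subseteq\mathbb R^p$ be open, $F:U\to\mathcal P^k(G)$ locally Lipschitz, and $\Phi:\mathcal P_1(G)\to\mathbb R^{p'}$ Lipschitz. Then $\operatorname{rank}D(\Phi\circ F)\le k(a+1)-1$ almost everywhere.*

*Proof.* **Step 1 - Labelling the Atoms.** Let $\mu^0=\sum_{i\le j}w_i^0\delta_{y_i^0}$ have exactly $j$ atoms, at mutual distances greater than $4r>0$. Put $w_*=\min_iw_i^0$. Suppose $\mu$ has $j$ atoms and $W_1(\mu,\mu^0)<rw_*/2$. Testing against $(r-d(\cdot,y_i^0))_+$ shows that each ball $B(y_i^0,r)$ has $\mu$-mass at least $w_*/2$. So it contains exactly one atom $y_i$, of weight $w_i\ge w_*/2$.

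Let $\chi_i$ be a Lipschitz cutoff equal to $1$ on $B(y_i^0,r)$ and to $0$ off $B(y_i^0,2r)$. Given a second such measure $\mu'$, testing against $\chi_i$ and $\chi_i\,d(\cdot,y_i')$ gives

$$|w_i-w_i'|+d(y_i,y_i')\le C(\mu^0)\,W_1(\mu,\mu').$$

By separability, $U$ is a countable union of Borel sets $E$ on each of which $F=\sum_{i\le j}w_i\delta_{y_i}$, with $j\le k$ and all $w_i,y_i$ bounded and Lipschitz.

**Step 2 - Motion of One Atom.** For almost every $x\in E$ there is a subspace $N_i\subseteq\mathbb R^p$ of codimension at most $a$ such that

$$d(y_i(x'),y_i(x))\le C\operatorname{dist}(x'-x,N_i)+o(|x'-x|)\qquad(x'\in E).$$

For $\alpha=1$, take $N_i=\ker\ell$ in (F2). For $\alpha<1$, let $x$ be a density point and fix an integer $J$. Every $x'\in E$ close enough to $x$ is joined to $x$ by $J$ steps in $E$ of length at most $2|x'-x|/J$. The triangle inequality for $d_{CC}=d^{1/\alpha}$ gives $d(y_i(x'),y_i(x))\le CJ^{\alpha-1}|x'-x|$. As $J$ is arbitrary, $N_i=\mathbb R^p$ works.

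**Step 3 - Counting.** Almost every such $x$ is a density point of $E$ at which $\Phi\circ F$ and Lipschitz extensions of the $w_i$ are differentiable. There $\sum_iDw_i=0$. Hence $N=\bigcap_i(N_i\cap\ker Dw_i)$ has codimension at most $ja+j-1$. For $v\in N$, choose $x_h=x+hv+o(h)$ in $E$. Then $W_1(F(x_h),F(x))=o(h)$, so $D(\Phi\circ F)(x)v=0$. ∎

Let $B$ and $B^\circ$ be the closed and open unit balls about the identity $e\in G$.

**Lemma 5.3** (Degree Count). *There is an $\varepsilon_0\in(0,1/8]$, depending only on $(G,d)$, with the following property. Let $k(a+1)\le n+1$ and $0<\varepsilon\le\varepsilon_0$. Let $F:B\times[0,1]\to\mathcal P^k(G)$ be continuous, and locally Lipschitz for the Euclidean metric on $B^\circ\times(0,1]$. Assume that*

$$W_1(F(x,0),\delta_x)\le\varepsilon,\qquad W_1(F(x,t),\delta_x)\le\tfrac14\qquad\text{for all }x,t,$$

*and that $F(\cdot,1)$ is $\ell_j$-Lipschitz along the integral curves of $X_j$ in $B^\circ$. Then*

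$$k(a+1)=n+1\qquad\text{and}\qquad\ell_1\cdots\ell_n\ge C^{-1}\varepsilon^{\,n-Q}.$$

*Proof.* **Step 1 - Local Test Maps.** Identify $G\cup\{\infty\}$ with a sphere. Fix a smooth map $\kappa:G\to S^n\subset\mathbb R^{n+1}$ of degree one which equals the north pole $\mathbf n$ off $B^\circ$. Let $\chi$ be Lipschitz, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The map

$$\Phi(\nu)=\mathbf n+\chi\big(W_1(\nu,\delta_e)\big)\int(\kappa-\mathbf n)\,d\nu$$

is $\Lambda$-Lipschitz for some $\Lambda\ge1$, and $\Phi(\delta_x)=\kappa(x)$.

Set $\varepsilon_0=1/(32\Lambda)$ and $\sigma=4\Lambda\varepsilon\le1/8$. Let $P$ be a maximal $4\sigma$-separated subset of $B(e,1/2)$. By volume, $\#P\ge C^{-1}\sigma^{-Q}$. For $p\in P$, let $\Phi_p$ be $\Phi$ precomposed with the push-forward by $x\mapsto\tau_{1/\sigma}(p^{-1}x)$. It is $\Lambda/\sigma$-Lipschitz, and $\Phi_p(\nu)=\mathbf n$ unless $W_1(\nu,\delta_p)<2\sigma$.

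**Step 2 - The Winding Number Persists.** Put $H_p=\Phi_p\circ F$. If $d(e,x)=1$, then $W_1(F(x,t),\delta_p)\ge1/4\ge2\sigma$. So $H_p$ extends, by the constant $\mathbf n$, to a homotopy of maps $G\cup\{\infty\}\to\mathbb R^{n+1}$.

The map $H_p(\cdot,0)$ is within $\Lambda\varepsilon/\sigma=1/4$ of a degree-one map onto $S^n$. Hence it has winding number one about every $z$ with $|z|<3/4$. By Lemma 5.2, $DH_p$ has rank at most $n$ almost everywhere. The area formula shows that $H_p(B^\circ\times(0,1])$ is a null set. So the homotopy avoids almost every such $z$, and $H_p(\cdot,1)$ still has winding number one about it. In particular, its image meets the vertical line through $z$.

**Step 3 - Summing the Areas.** Let $\bar H_p$ consist of the first $n$ coordinates of $H_p(\cdot,1)$. It vanishes off

$$E_p=\{x\in B^\circ:W_1(F(x,1),\delta_p)<2\sigma\}.$$

By Step 2 and Fubini's theorem, $\bar H_p(E_p)$ contains almost all of the ball of radius $3/4$ in $\mathbb R^n$. Therefore $\int_{E_p}|\det D\bar H_p|\ge C^{-1}$. Lemma 5.2, applied to $F(\cdot,1)$, now forces $k(a+1)-1\ge n$.

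The frame $(X_j)$ has determinant one in exponential coordinates, so Hadamard's inequality gives $|\det D\bar H_p|\le(\Lambda/\sigma)^n\prod_j\ell_j$. The sets $E_p$ are disjoint. Summing over $p$ yields $\sigma^{-Q}\le C\sigma^{-n}\prod_j\ell_j$. ∎

### 5.2 Proof of Theorem 3.1

By the Kuratowski embedding, we may assume that $\mathcal Z$ is a Banach space. Write $s(z)=\operatorname{dist}(z,\mathcal Y)$.

**Step 1 - A Partition of Unity with $n+2$ Active Terms.** This is a variant of the Whitney cover of [3]. Let $R=2\gamma+2$. For $j\in\mathbb Z$, let $\mathcal A_j$ be a Nagata cover of $\mathcal Y$ by non-empty sets, at scale $r=2R^j$. For each $z$, at most $n+1$ of its members satisfy $\operatorname{dist}(z,A)<R^j$.

When $s(z)\le R^j/4$, let $\pi_j(z)\in\Delta(\mathcal A_j)$ be proportional to $\big((R^j/2-\operatorname{dist}(z,A))_+\big)_A$. The normalizing sum is at least $R^j/4$, so $\pi_j$ is $CR^{-j}$-Lipschitz.

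Assign to each $A\in\mathcal A_j$ a set $A^+\in\mathcal A_{j+1}$ which meets it. If $\pi_j(z)_A>0$, then

$$\operatorname{dist}(z,A^+)\le R^j/2+2\gamma R^j<R^{j+1}.\tag{5.2}$$

Order $\mathcal A_j$ linearly. For $w=\pi_j(z)$, divide $[0,1]$ into consecutive intervals of lengths $w_A$, and let $w_A^u$ be the length of the part of the $A$-th interval lying in $[0,u]$. Define

$$P_j(z,u)=\begin{cases}\sum_A\big((w_A-w_A^u)[A]+w_A^u[A^+]\big),&0\le u\le1,\\[2pt](2-u)P_j(z,1)+(u-1)\pi_{j+1}(z),&1\le u\le2.\end{cases}$$

In the first case at most one interval is split, so there are at most $n+2$ non-zero entries. In the second there are at most $n+1$, by (5.2).

On the shell $R^{j-1}/4\le s(z)\le R^j/4$, set $\pi(z)=P_j(z,u)$, where $u$ runs affinely in $s(z)$ from $0$ to $2$. The definitions agree where shells meet. With $\mathcal A=\bigsqcup_j\mathcal A_j$, we obtain a map $\pi:\mathcal Z\setminus\mathcal Y\to\Delta(\mathcal A)$ with at most $n+2$ non-zero entries and $\operatorname{lip}\pi(z)\le C/s(z)$. Every set in the support of $\pi(z)$ is contained in the ball of radius $Cs(z)$ about $z$.

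**Step 2 - Colouring.** For $w\in\Delta(\mathcal A)$ and a non-empty finite $S\subset\mathcal A$, put

$$v_S(w)=\#S\cdot\Big(\min_{A\in S}w_A-\max_{A\notin S}w_A\Big)_+ .$$

These are the coordinates of $w$ in the barycentric subdivision. They sum to one, and the sets $S$ with $v_S(w)>0$ are nested subsets of $\operatorname{supp}w$. In particular, they have distinct cardinalities. Choose a point $y_S$ in some member of $S$, and define

$$\xi(z)=\sum_Sv_S(\pi(z))\,\big[\,y_S,\ \lceil\#S/(c+1)\rceil\,\big].$$

Since $n+2\le k(c+1)$, we have $\xi(z)\in\mathcal J$. Only boundedly many terms are active, so $\operatorname{lip}\xi(z)\le C/s(z)$.

**Step 3 - Conclusion.** Set $\Pi=\Psi\circ\xi$ off $\mathcal Y$, and $\Pi(y)=\delta_y$ on $\mathcal Y$. For $z'$ near $z\notin\mathcal Y$, all points used by $\xi(z')$ lie within $Cs(z)$ of $z$. Lemma 5.1 gives $\operatorname{lip}\Pi(z)\le C$ and the claimed location of the atoms. The latter implies $W_1(\Pi(z),\delta_y)\le C\|z-y\|$ for all $y\in\mathcal Y$. Thus $\operatorname{lip}\Pi\le C$ everywhere. ∎

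### 5.3 Proof of Theorem 3.3

Fix a smooth probability density $\zeta$ on $G$ supported in $B^\circ$. Let $\mu_{x,t}$ be the law of $x\,\tau_tZ$, where $Z$ has density $\zeta$, and let $\mu_{x,0}=\delta_x$. Then $W_1(\mu_{x,t},\delta_x)\le t$. For $t>0$, the density of $\mu_{x,t}$ depends smoothly on $(x,t)$. On bounded sets, $W_1$ is at most a constant times total variation. So $(x,t)\mapsto\mu_{x,t}$ is locally Lipschitz for the Euclidean metric when $t>0$.

Let $\mathfrak q:G\to H$ be the quotient map, allowing $H=G$. It is Lipschitz, and it has a section $\varsigma$ which is linear in exponential coordinates. Suppose that $\beta$ is a $k$-point barycenter on $G$ with $k(a_H+1)\le n_H+1$. For small $t_0>0$, the map

$$F(x,t)=\mathfrak q_\#\,\beta\big(\mu_{\varsigma(x),\,t_0t}\big)$$

satisfies $F(x,0)=\delta_x$ and $W_1(F(x,t),\delta_x)\le1/4$. Thus Lemma 5.3 applies on $H$ for every $\varepsilon\in(0,\varepsilon_0]$, with the same finite constants $\ell_j$. Since $Q_H>n_H$, letting $\varepsilon\to0$ gives a contradiction.

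The equality statement follows from Theorem 3.1 with $c=a$, and (F1). ∎

### 5.4 Proof of Theorem 3.4

**Outline.** *We connect approximations of $x\mapsto\delta_x$ at consecutive scales by $k$-atomic homotopies. Away from a periodic family of cubes, one fixed homotopy serves at every scale. The contents of the cubes are carried along and repacked into the cubes of the next scale. Packing them almost perfectly gives the sharp exponent.*

Let $d_1$ be a left-invariant Riemannian distance on $G$, and set $d_t(x,y)=t\,d_1(\tau_{1/t}x,\tau_{1/t}y)$. In Steps 1–3, the domain $G$ carries $d_1$, while $W_1$ is always computed from $d$.

Let $\Gamma$ be the lattice in (F4). "Equivariant" means commuting with left translations by $\Gamma$. Put

$$m=2^{\alpha Q}\in\mathbb N,\qquad\lambda=2^{\alpha n},\qquad\theta=m/\lambda=\lambda^{Q/n-1}>1 .$$

The lattice $\Gamma'=\tau_{1/\lambda}\Gamma$ contains $\Gamma$ with index $\lambda^Q=m^n$. Similarities act on measures by push-forward. For an equivariant map $U$, the rescaled map $U^\downarrow=\tau_{1/\lambda}\circ U\circ\tau_\lambda$ commutes with $\Gamma'$.

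**Step 1 - Gathering Small Cubes into a Large One.** Let $I=[-1,1]^n$ carry the maximum norm, and let $\iota:I\to G$ be a sufficiently small homothety in exponential coordinates. Divide $I$ into $m^n$ congruent *cells*. Let $\sigma_l$ be the homothety of $I$ onto the cube which is concentric with the $l$-th cell and $\rho_*=1/(2n)$ times its size.

The maps $\iota\sigma_l$ and the maps $\gamma\,\tau_{1/\lambda}\iota$, for $\gamma\in\Gamma\backslash\Gamma'$, form two families of $m^n$ orientation-preserving embeddings into the closed manifold $\Gamma\backslash G$. Within each family, they extend to a round ball containing $I$, with disjoint images.

By the disc theorem, two orientation-preserving embeddings of a closed ball in a connected oriented manifold differ by a compactly supported ambient isotopy [21, Chapter 8, §3]. Apply it one ball at a time, in the complement of the balls already placed. (For $n=1$, match the intervals in cyclic order instead.) Lifting to $G$ gives a smooth equivariant isotopy $(h_u)_{u\in[0,1]}$ and coset representatives $\gamma_l\in\Gamma'$ with

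$$h_0=\mathrm{id},\qquad h_1\iota\sigma_l=\gamma_l\,\tau_{1/\lambda}\,\iota .\tag{5.3}$$

Define the disjoint closed sets $O=G\setminus\Gamma\iota(\operatorname{int}I)$ and $\Omega=\bigcup_l\Gamma\iota\sigma_l(I)$.

**Step 2 - A Fixed Background Homotopy.** We claim that there are equivariant Lipschitz maps $S:G\to\mathcal P^k(G)$ and $A:G\times[0,1]\to\mathcal P^k(G)$ with

$$A_0=S^\downarrow h_1,\qquad A_u=A_0\ \text{ on }\Omega,\qquad A_1=S\ \text{ on }O.\tag{5.4}$$

By Lemma 5.1, it suffices to construct such maps with values in a $\Gamma$-cocompact subcomplex of $\mathcal J$, and then compose with $\Psi$.

The complex $\mathcal J$ is the join of $k$ copies of the $c$-skeleton of a simplex. Each copy is $(c-1)$-connected, so $\mathcal J$ is $(k(c+1)-2)$-connected [22, Lemma 2.3]. In particular, it is $(n-1)$-connected. Lift a triangulation of $\Gamma\backslash G$ and extend over one simplex of each orbit, skeleton by skeleton. This produces an equivariant map $S:G\to\mathcal J$.

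The quotient $\Gamma\backslash O$ is a compact connected triangulable $n$-manifold with non-empty boundary. It therefore deformation retracts onto a complex of dimension at most $n-1$. The same extension argument shows that any two equivariant maps $O\to\mathcal J$ are equivariantly homotopic. This defines $A$ on $O\times[0,1]$. Let it be stationary on $\Omega$, and extend it by the homotopy extension property of the pair $\big(I,\partial I\cup\bigcup_l\sigma_l(I)\big)$.

It remains to make these maps Lipschitz. By cocompactness, each takes values in the $\Gamma$-orbit $\mathcal J_0$ of a finite subcomplex. Since $\Gamma$ is torsion-free, $\mathcal J_0$ covers the compact polyhedron $\Gamma\backslash\mathcal J_0$. A continuous map from a compact metric space to a compact polyhedron, if Lipschitz on a closed subset, is homotopic relative to that subset to a Lipschitz map. Indeed, one approximates it in an ambient Euclidean space by a Lipschitz map which agrees with it on the subset, and applies a piecewise linear neighbourhood retraction. We apply this on the quotients and lift: first to $S$, before constructing $A$, and then to $A$, relative to the set where (5.4) prescribes it.

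**Step 3 - The Recursion.** Put $U_0=S$. We construct equivariant Lipschitz maps $U_i:G\to\mathcal P^k(G)$, equal to $S$ on $O$, and $k$-atomic homotopies $H_i$ from $U_i^\downarrow$ to $U_{i+1}$, such that

$$\operatorname{Lip}H_i\le C\theta^i,\qquad W_1(H_i(x,u),\delta_x)\le C.\tag{5.5}$$

Write $L_i=\operatorname{Lip}(U_i\circ\iota)$, so that $\operatorname{Lip}U_i\le C(1+L_i)$. The homotopy $H_i$ has three stages.

*(a) Gathering.* Follow $U_i^\downarrow h_u$. By (5.3), the final map equals $S^\downarrow h_1$ off the interior of $\Omega$, and

$$U_i^\downarrow h_1\iota\sigma_l=\gamma_l\,\tau_{1/\lambda}\,U_i\,\iota.\tag{5.6}$$

*(b) Changing the background.* Keep the map fixed on $\Omega$ and follow $A_u$ elsewhere. By (5.4), the pieces agree, and the final map equals $S$ on $O$. Stages (a) and (b) are $C(1+L_i)$-Lipschitz.

*(c) Inflating.* Use rescaled coordinates $z\in I$ on each cell. For $\rho_*\le\rho<1$, let

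$$R_\rho(z)=\begin{cases}\rho_*z/\rho,&|z|\le\rho,\\[4pt]\Big(1-(1-\rho_*)\dfrac{1-|z|}{1-\rho}\Big)\dfrac z{|z|},&\rho\le|z|\le1.\end{cases}$$

This map fixes the boundary of the cell, and $R_{\rho_*}=\mathrm{id}$. Transport it by $\iota$, extend it equivariantly, and let it be the identity on $O$. Precompose the final map of (b) with $R_\rho$, as $\rho$ increases from $\rho_*$ to $\rho_i=1-(i+2)^{-2}$. Call the result $U_{i+1}$.

On the region $|z|\le\rho$ of the $l$-th cell, this homotopy is $\gamma_l\tau_{1/\lambda}U_i\iota(z/\rho)$, by (5.6). On the remaining collar, it is the fixed map $A_1$ composed with $R_\rho$, and there $R_\rho(z)$ is $C/(1-\rho_i)$-Lipschitz jointly in $(z,\rho)$. So stage (c) is $C(L_i+(i+2)^2)$-Lipschitz. Each cell is $m$ times smaller than $I$, whence

$$L_{i+1}\le\max\big\{\theta L_i/\rho_i,\ C(i+2)^2\big\}.$$

Since $\prod_i\rho_i=1/2$ and $\theta>1$, it follows that $L_i\le C\theta^i$. This proves the first bound in (5.5).

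For the second, let $e_i=\sup_xW_1(U_i(x),\delta_x)$. The maps $h_u$ and $R_\rho$ move points a bounded $d$-distance, and $W_1(A_u(x),\delta_x)$ is bounded by cocompactness. Hence $W_1(H_i(x,u),\delta_x)\le e_i/\lambda+C$. In particular, $e_{i+1}\le e_i/\lambda+C$, so the $e_i$ are bounded.

**Step 4 - Locating a Measure.** Let $s(\mu)=\inf_yW_1(\mu,\delta_y)$, a $1$-Lipschitz function. We construct $b:\mathcal P_1(G)\to G$ such that

$$d(b(\mu),y)\le C\,W_1(\mu,\delta_y),\qquad\limsup_{\mu'\to\mu}\frac{d_t(b(\mu'),b(\mu))}{W_1(\mu',\mu)}\le C\quad\text{for all }t>s(\mu).\tag{5.7}$$

For finitely supported $\nu$, let $\operatorname{cm}(\nu)$ be the classical group mean [23], the solution $x$ of $\int\log(x^{-1}y)\,\nu(dy)=0$. By the Baker–Campbell–Hausdorff formula, each layer of $\log(x^{-1}y)$ equals that of $y-x$ plus a polynomial in the lower layers. So the solution exists, is unique, and is a polynomial in finitely many moments of $\nu$. By uniqueness, $\operatorname{cm}$ commutes with similarities.

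Moments are $W_1$-Lipschitz on measures supported in a fixed ball. By scaling, if $\nu$ and $\nu'$ are supported in $B(y,C_1t)$, then

$$d(\operatorname{cm}\nu,y)\le Ct,\qquad d_t(\operatorname{cm}\nu,\operatorname{cm}\nu')\le C\,W_1(\nu,\nu'),$$

where $C$ depends only on $C_1$ and $G$. Let $\Pi:\mathcal P_1(G)\to\mathcal P^{n+2}(G)$ be given by Theorem 3.1 with $c=0$. For every $y$, the atoms of $\Pi(\mu)$ lie within $C_1W_1(\mu,\delta_y)$ of $y$. Thus $b=\operatorname{cm}\circ\,\Pi$ satisfies the first bound in (5.7). For the second, choose $y$ with $W_1(\mu,\delta_y)<t$; this inequality persists for $\mu'$ near $\mu$.

**Step 5 - Assembling the Scales.** Let $t_i=\varepsilon\lambda^i$. For $t\in[t_i,t_{i+1}]$, define

$$E(x,t)=\tau_{t_{i+1}}H_i\Big(\tau_{1/t_{i+1}}x,\ \frac{t-t_i}{t_{i+1}-t_i}\Big).$$

At $t=t_i$, both adjacent formulas give $\tau_{t_i}U_i(\tau_{1/t_i}x)$. By (5.5), $W_1(E(x,t),\delta_x)\le Ct$, and for $t,t'\in[t_i,t_{i+1}]$,

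$$W_1(E(x,t),E(x',t'))\le C\theta^i\big(d_{t_{i+1}}(x,x')+|t-t'|\big).$$

Set $\beta_\varepsilon(\mu)=E\big(b(\mu),\varepsilon+s(\mu)\big)$. If $\varepsilon+s(\mu)\in[t_i,t_{i+1}]$, then $t_{i+1}>s(\mu)$ and $\theta^i=(t_i/\varepsilon)^{Q/n-1}$. Hence (5.7) gives

$$W_1(\beta_\varepsilon(\mu),\delta_y)\le C\varepsilon+C\,W_1(\mu,\delta_y),\qquad\operatorname{lip}\beta_\varepsilon(\mu)\le C\big(1+s(\mu)/\varepsilon\big)^{Q/n-1}.$$

The set $\mathcal P_1(K)$ is convex, and $s\le\operatorname{diam}K$ on it. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

### 5.5 Proof of Theorem 3.5

**Step 1 - Stable Transformers with Many Atoms.** Apply Theorem 3.1 with $c=0$ to $K\subset\mathbb R^D$, and push forward by $f$. This gives a Lipschitz map $\bar f:\mathbb R^D\to\mathcal P_1(f(K))$ which extends $\delta_f$.

Take the standard Kuhn triangulation, with grid spacing $h$, of a cube containing $K$. At each vertex $v$, choose a finitely supported measure on $f(K)$ within $h$ of $\bar f(v)$. Interpolate affinely, and precompose with the nearest-point projection onto the cube. Call the result $\hat T$.

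On each simplex, the partial derivatives of $\hat T$ are difference quotients along grid edges. So $\hat T$ is $\sqrt D(\operatorname{Lip}\bar f+2)$-Lipschitz, and its error on $K$ is $O(h)$. Its weight vector is a continuous piecewise affine map into a simplex, and every continuous piecewise affine map with finitely many pieces is a ReLU network [24, Theorem 2.1]. Hence $\hat T$ has the form (1.1).

**Step 2 - Upper Bounds.** Choose $h$ to be a sufficiently small multiple of $\varepsilon$. Composing $\hat T$ with the barycenter of Theorem 3.1 proves (3). Composing it with the map $\beta_{\varepsilon/2}$ of Theorem 3.4 proves the upper bound in (2). In both cases we take $c=a$.

**Step 3 - Lower Bounds.** Since $(G,d)$ is doubling, Assouad's theorem [25, Chapter 12] gives a map $\varphi:G\to\mathbb R^D$, for some $D$, with

$$d(x,y)^{1/2}\le|\varphi(x)-\varphi(y)|\le C_2\,d(x,y)^{1/2}.$$

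The map $f_\star=\varphi^{-1}:\varphi(B)\to G$ is $\sqrt2$-Lipschitz.

With $\mu_{x,t}$ as in Section 5.3, put $\varphi_t(x)=\int\varphi\,d\mu_{x,t}$. This is smooth in $(x,t)$ for $t>0$, and $|\varphi_t-\varphi|\le C_2t^{1/2}$. Let $\tilde X_j$ be the right-invariant field corresponding to $X_j$. A change of variables and the identity $\int\tilde X_j\zeta=0$ give

$$X_j\varphi_t(x)=-t^{-\omega_j}\int\big(\varphi(x\,\tau_tz)-\varphi(x)\big)\,\tilde X_j\zeta(z)\,dz .$$

Hence $|X_j\varphi_t|\le Ct^{1/2-\omega_j}$.

Let $\varepsilon_0$ be as in Lemma 5.3, and suppose $k(a+1)\le n+1$. Let $T$ be an $L$-Lipschitz $k$-atomic $(\varepsilon,M)$-approximator of $f_\star$. Set

$$t_0=(8C_2M)^{-2},\qquad F(x,t)=T(\varphi_{t_0t}(x)).$$

Then $W_1(F(x,t),\delta_x)\le\varepsilon+t^{1/2}/8$ on $B\times[0,1]$. So Lemma 5.3 applies with $\ell_j=CLt_0^{1/2-\omega_j}$. It gives $k(a+1)=n+1$, which proves (1) on taking $M=\max\{1,L\}$. It also gives

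$$\varepsilon^{\,n-Q}\le CL^nt_0^{\,n/2-Q}\le CL^nM^{2Q-n},$$

which is the lower bound in (2). ∎

### 5.6 Proof of Corollary 4.2

Independent generators of a free nilpotent Lie algebra of step at least two never commute, so $a=1$. As $G$ is geodesic, Theorem 3.3 gives $\mathfrak D(G)=\lceil(n+2)/2\rceil$.

Suppose $2k\ge n+1$. A Lipschitz partition of unity on $\mathbb R^D$ approximates $\delta_{f\circ\varphi^{-1}}$ on $\varphi(K)$ by a Lipschitz mixture of finitely many fixed Dirac masses. Compose it with the map $\beta_\varepsilon$ of Theorem 3.4, for $c=1$.

Suppose $2k\le n$. By invariance of domain, $f(K)$ contains a ball. After a similarity, we may assume that this ball is $B$. If $T\circ\varphi$ has uniform error less than $\varepsilon_0$, choose a polynomial map $\psi$ so close to $\varphi\circ f^{-1}$ on $B$ that $W_1(T(\psi(x)),\delta_x)\le\varepsilon_0$. Lemma 5.3, applied to $F(x,t)=T(\psi(x))$, gives $2k=n+1$, a contradiction. ∎
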